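\documentclass{article}

\usepackage[english]{babel}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsfonts,amsthm,mathtools}
\usepackage[colorlinks=true, allcolors=blue]{hyperref}
\usepackage[ruled]{algorithm2e}
\usepackage{parskip}
\usepackage{threeparttable}
\allowdisplaybreaks

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\tO}{\widetilde{\mathcal{O}}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\dist}{\operatorname{dist}}

\title{Rounds and Bits in Query-Efficient Decentralized Non-convex Optimization:\\ An Exact Threshold for Weak Dissimilarity}
\author{Claude}
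\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The zeroth-order method DZOVR of Chen, Chen and Wei finds an $\epsilon$-stationary point of an average of $n$ smooth non-convex functions on $\R^d$ with $\cO(dn^{-1}\epsilon^{-3})$ queries per node, and it communicates after every four queries. It assumes the weak dissimilarity condition $\|\nabla f_i-\nabla f\|^2\le\sigma_2^2\|\nabla f\|^2+\sigma_3^2$. We ask how far this communication can be reduced for small $\epsilon$, and show that the answer jumps at $\kappa:=\sigma_2^2+\sigma_3^2/\epsilon^2=1$.
For fixed $\kappa<1$, nodes working in turn attain the same sampling complexity with $\cO(n)$ rounds and $\tO(nd)$ bits.
For fixed $\kappa>1$, and already for $\sigma_2=1$, $\sigma_3=0$, every algorithm on a ring needs $\Omega(n\epsilon^{-2})$ rounds and $\Omega(nd\epsilon^{-2})$ bits, provided its number of queries $N$ satisfies $d\gtrsim\log(1/\epsilon)\log(nN/\epsilon)$.
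The lower bound allows randomization, arbitrary query points, exact gradients and arbitrary self-delimiting messages. It extends to every connected network, with the factor $n$ replaced by a width parameter.
On the ring it is attained, up to a logarithmic factor in the bits, by a method that keeps the sampling complexity of DZOVR.
\end{abstract}

\section{Introduction}
In decentralized optimization, the nodes of a connected undirected graph $\cG=(\cV,\mathcal{E})$ with $\cV=\{1,\dots,n\}$ cooperate to solve
\begin{equation}
\label{eq_problem}
\min_{x\in\R^d} f(x):=\frac1n\sum_{i=1}^n f_i(x),\qquad f_i(x)=\E_{\xi_i}F_i(x;\xi_i).
\end{equation}
Node $i$ has access only to its own function and talks only to its neighbors. In the zeroth-order setting, this access consists of values of $F_i(\cdot;\xi_i)$. An algorithm therefore spends two resources, queries and communication.

The query cost has fallen steadily. Methods based on the two-point estimator \cite{tang2020,yi2022} reach an $\epsilon$-stationary point with as few as $\cO(dn^{-1}\epsilon^{-4})$ queries per node. Chen, Chen and Wei \cite{chen2023} added variance reduction and obtained $\cO(dn^{-1}\epsilon^{-3})$ with their method DZOVR. Like \cite{yi2022}, they assume \emph{weak dissimilarity}:
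\begin{equation}
\label{eq_weak}
\|\nabla f_i(x)-\nabla f(x)\|^2\le\sigma_2^2\|\nabla f(x)\|^2+\sigma_3^2\qquad\text{for all }i\text{ and }x.
\end{equation}
DZOVR exchanges $d$-dimensional vectors in each of its $\cO(dn^{-1}\epsilon^{-3})$ iterations. Since \eqref{eq_weak} says that every node already knows a good deal about $f$, one may hope to remove most of this communication. For example, when $\sigma_2=1$ and $\sigma_3=0$, every nonzero local gradient has positive inner product with $\nabla f$.

Existing lower bounds do not settle the matter. For rounds, Sun and Hong \cite{sun2019}, Lu and De Sa \cite{lu2021} and Yuan et al.\ \cite{yuan2022} prove bounds of order $\epsilon^{-2}$ times a network factor. They impose no condition such as \eqref{eq_weak}, treat linear-span or zero-respecting algorithms, and need dimension of order $\epsilon^{-2}$. The closest result is that of Patel et al.\ \cite{patel2022}, who impose \eqref{eq_weak} with $\sigma_2=0$. For zero-respecting algorithms, the heterogeneity term of their bound gives $\Omega(\min\{\sigma_3^2,L\Delta\}/\epsilon^2)$ rounds, where $L$ is the smoothness constant and $\Delta$ the initial gap. This is a constant when $\sigma_3$ is comparable to $\epsilon$.

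Less is known about bits. The non-convex lower bounds of \cite{huang2022,gruntkowska2024,tyurin2025} concern zero-respecting methods whose messages pass through a prescribed compressor, such as random sparsification. They leave open whether a better encoding helps. The bound of Alistarh and Korhonen \cite{alistarh2020} holds for all protocols, but grows only logarithmically in $1/\epsilon$.

This paper determines when \eqref{eq_weak} saves communication for algorithms that make a sub-exponential number of queries. The deciding quantity is
$$
\kappa:=\sigma_2^2+\sigma_3^2/\epsilon^2 .
$$
Below $\kappa=1$ one tour of the network suffices. Above it, on a ring, the condition saves at most a constant factor in rounds and a logarithmic factor in bits. Table~\ref{table} summarizes the results.

\begin{table}[h]
\caption{Cost of reaching $\E\|\nabla f(\hat x)\|^2\le\epsilon^2$ on a ring of $n$ nodes, for small $\epsilon$. The parameters $L,\Delta$ are fixed, $\sigma_0,\dots,\sigma_3$ are bounded, and $\gamma\in(0,1]$ is fixed.}
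\label{table}
\vspace{6pt}
\centering
\small
\renewcommand\arraystretch{1.5}
\begin{threeparttable}
\begin{tabular}{ccccc}
\hline
Result & Dissimilarity & Queries per node & Rounds & Total communication\\
\hline
DZOVR \cite{chen2023} & any $\kappa$ & $\cO(dn^{-1}\epsilon^{-3})$ & $\cO(dn^{-1}\epsilon^{-3})$ & $\cO(d^2\epsilon^{-3})$ reals\\
Theorem \ref{thm_upper}(i)\tnote{1} & $\kappa\le1-\gamma$ & $\cO(dn^{-1}\epsilon^{-3})$ & $\cO(n)$ & $\tO(nd)$ bits\\
Theorem \ref{thm_upper}(ii) & any $\kappa$ & $\cO(dn^{-1}\epsilon^{-3})$ & $\cO(n\epsilon^{-2})$ & $\tO(nd\epsilon^{-2})$ bits\\
\textbf{Corollary \ref{cor}} & $\kappa\ge1+\gamma$ or $\sigma_2\ge1$ & any\tnote{2} & $\Omega(n\epsilon^{-2})$ & $\Omega(nd\epsilon^{-2})$ bits\\
\hline
\end{tabular}
\begin{tablenotes}
\footnotesize
\item[1] The nodes make their queries one after another.
\item[2] Subject to $d\gtrsim\log(1/\epsilon)\log(nN/\epsilon)$, where $N$ bounds the total number of queries.
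\end{tablenotes}
\end{threeparttable}
\end{table}

\subsection{Contributions}
\begin{itemize}
\item We prove that if $\kappa\ge1$, finding a point with $\|\nabla f\|<\epsilon$ takes $\Omega(\omega L\Delta/\epsilon^2)$ rounds and $\Omega(\omega dL\Delta/\epsilon^2)$ bits. Here $\omega\ge1$ is a width of the network, which is of order $n$ on a ring. The bound covers all randomized algorithms that obey the query limit \eqref{eq_dim}. For polynomially many queries, polylogarithmic dimension suffices. We know of no earlier bound of order $d\epsilon^{-2}$ bits for this problem that allows arbitrary encodings, even without \eqref{eq_weak}.
\item We show that the constant $1$ is exact. For fixed $\kappa<1$ and small $\epsilon$, the per-node sampling complexity of DZOVR is attained in $\cO(n)$ rounds on every connected network. For any $\kappa$, a variant of the same method matches the lower bound on rings and paths, up to one logarithmic factor in the bits. These upper bounds combine standard tools. The main work is in the lower bound.
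\end{itemize}

\subsection{Notation}
The symbol $\|\cdot\|$ stands for the Euclidean or spectral norm, $\mathbb{S}_{d-1}$ for the unit sphere of $\R^d$, and $[a]_+$ for $\max\{a,0\}$. A function is $L$-smooth if its gradient is $L$-Lipschitz. We write $\dist$ for the distance in $\cG$, $D$ for the diameter, and
$$
\Lambda:=L\Delta/\epsilon^2 .
$$
In the theorems and proofs, $\cO(\cdot)$ hides only absolute constants. The notation $\tO(\cdot)$ also hides logarithms.

\subsection{Outline}
Section~\ref{sec2} describes the model, the hard instance and the algorithm, and states the results. Section~\ref{sec3} evaluates them on standard networks, and Section~\ref{sec4} concludes. The proofs are in the appendices.

\section{Main Results}
\label{sec2}
\subsection{Preliminaries}
\noindent\textbf{Zeroth-order estimators.}
For $t>0$ and $u$ uniform on $\mathbb{S}_{d-1}$, the two-point estimator is
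$$
\hat\nabla f_i(x;u,\xi)=d\,\frac{F_i(x+tu;\xi)-F_i(x-tu;\xi)}{2t}\,u .
$$
Our upper bounds use only this estimator. In the lower bound, a query by node $i$ at $x$ may return both $f_i(x)$ and $\nabla f_i(x)$ exactly.

\noindent\textbf{Decentralized algorithms.}
The nodes know $\cG$ and all parameters, and may share random bits. A run consists of query phases $0,1,\dots,R$, separated by $R$ communication rounds. In a phase, each node queries its own oracle adaptively at arbitrary points. In a round, each node sends a message to each neighbor. The output $\hat x$ may be any function of the final information of all nodes, for example the average of their iterates. All rules are measurable, and computation is free.

When we count rounds, messages are unrestricted. When we count bits, messages are self-delimiting binary strings, as is usual in communication complexity. This means that the receiver can tell, from its own history and the bits read so far, whether a message has ended. Messages may be empty. We write $B$ for the total length of all messages on all edges, and $N$ for an upper bound on the total number of queries in any run.

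\noindent\textbf{Width of a network.}
The \emph{width} $\omega$ of $\cG$ is the largest integer for which there are sets $A_1,A_2,A_3\subset\cV$ with
\begin{equation}
\label{eq_width}
|A_l|\le n/2\quad(l=1,2,3),\qquad \max_{l}\ \dist(i,\cV\setminus A_l)\ge\omega\quad\text{for every }i\in\cV .
\end{equation}
For $n\ge2$, three sets of size $\lfloor n/2\rfloor$ can cover $\cV$. Hence $1\le\omega\le D$.

\subsection{Hard Instance}
\label{sec_instance}
The instance is a binary counter with $T=2^h$ states, where $h\ge4$. Passing from state $s$ to state $s+1$ requires finding a hidden direction. We call $s\in\{1,\dots,T-1\}$ a \emph{link}. Its \emph{level} $j(s)$ is the largest $j$ such that $2^{j-1}$ divides $s$.

Split $x=(y_1,\dots,y_h)$ into blocks $y_j\in\R^{d_j}$, with $d_1,d_2\ge\lfloor d/4\rfloor$ and $d_j\ge\lfloor d/(2h)\rfloor$ for all $j$. For each link $s$, draw $v_s$ independently and uniformly from the unit sphere of block $j(s)$. With $y=y_{j(s)}$, define
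$$
z_s(x)=\langle v_s,y\rangle-\tfrac12\sqrt{1+\|y\|^2},\qquad
\psi_s(x)=-\int_{\|y-6v_s\|}^{\infty}\big[\min\{\tau,1,25-\tau\}\big]_+\,d\tau .
$$
A point $x$ \emph{hits} $s$ if $z_s(x)\ge0$. This region lies in a cone around $v_s$, which is hard to find by chance. The well $\psi_s$ leads into it with slope exactly one.

Put $r_j=120\cdot2^{2j/3}$. Let $\chi(\tau)$ equal $1$ for $\tau\le0$, $\cos^2(\pi\tau/2)$ on $[0,1]$, and $0$ for $\tau\ge1$. Define
\begin{align*}
\chi_j^-(z)&=\chi(z/r_j-1), & H_j(z)&=8\int_{-\infty}^z\big[\min\{\tau,1,4r_j-\tau\}\big]_+\,d\tau,\\
\chi_j^+(z)&=1-\chi(z/r_j-2), & P(y)&=\int_0^{\|y\|}\big[\min\{\tau-6,2\}\big]_+\,d\tau .
\end{align*}
Thus $\chi_j^-$ falls from $1$ to $0$ on $[r_j,2r_j]$, and $\chi_j^+$ rises from $0$ to $1$ on $[2r_j,3r_j]$. Moreover, $0\le H_j\le32r_j$, and $H_j'=8$ on $[1,3r_j]$. Set $\Gamma_0=48$ and $\Gamma_j=2\Gamma_{j-1}+32r_j$.

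Consider the binary tree of dyadic intervals $I=\{p+1,\dots,p+2^j\}\subseteq\{1,\dots,T\}$, where $2^j$ divides $p$. We call $j$ the height of $I$. If $j\ge1$, the link $s=p+2^{j-1}$ has level $j$, and it \emph{splits} $I$ into $I^-=\{p+1,\dots,s\}$ and $I^+=I\setminus I^-$. Each link splits exactly one interval. Given coefficients $c\in[0,2]^{T-1}$, let $\Phi^c_{\{s\}}=c_s\psi_s$ for $s<T$, let $\Phi^c_{\{T\}}=0$, and define
\begin{equation}
\label{eq_rec}
\Phi^c_I=-H_j(z_s)+\chi_j^-(z_s)\big(\Phi^c_{I^-}+\Gamma_{j-1}\big)-\Gamma_{j-1}+\chi_j^+(z_s)\,\Phi^c_{I^+}.
\end{equation}
As $z_s$ grows, the left half is faded out and then the right half is faded in. Both changes lower the function, which is what rules out spurious stationary points. Finally, let
$$
\Psi^c(x)=\Phi^c_{\{1,\dots,T\}}(x)+\sum_{j=1}^hP(y_j).
$$

The nodes differ only in which wells they see. Take $A_1,A_2,A_3$ as in \eqref{eq_width}, and give node $i$ the coefficients
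\begin{equation}
\label{eq_coef}
c_s(i)=\begin{cases}
1, & s\equiv0\pmod 4,\\
0, & s\equiv l\pmod 4,\ l\in\{1,2,3\},\ i\in A_l,\\
n/(n-|A_l|), & s\equiv l\pmod 4,\ l\in\{1,2,3\},\ i\notin A_l .
\end{cases}
\end{equation}
They lie in $[0,2]$, and their average over $i$ is the all-ones vector $\mathbf 1$. The function $f_i$ will be a rescaling of $\Psi^{c(i)}$.

Several ingredients have precedents. Chains of random hidden directions are used by Carmon et al.\ \cite{carmon2020}, and masking only the next link by Arjevani et al.\ \cite{arjevani2023}. Dividing a chain among nodes goes back to Arjevani and Shamir \cite{arjevani2015}. Kornowski and Shamir \cite{kornowski2022} hide a descent region in a cone. Xia and Yuan \cite{xia2026} attach a fresh $\Omega(d)$-dimensional direction to each link. Recursive constructions give single-machine query lower bounds in fixed dimension \cite{ou2026}; see also \cite{zhou2026}. The counter \eqref{eq_rec} adds an exact balance: removing or doubling wells changes the gradient by at most $1$, while $\|\nabla\Psi^{\mathbf 1}\|\ge1$ everywhere outside the last state.

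\subsection{Algorithm}
Algorithm~\ref{algo} is gradient descent with the SPIDER estimator \cite{fang2018}, built from two-point estimates and rounded to a grid. For a parameter $\gamma\in(0,1]$, let
$$
A=2(1+\sigma_0^2)(1+\sigma_2^2),\qquad \tilde\sigma=\sqrt{\sigma_1^2+\sigma_3^2+\epsilon^2},\qquad q=\lceil\tilde\sigma/\epsilon\rceil,\qquad\theta=\gamma^2/360,
$$
where $\sigma_0,\sigma_1$ are the noise constants of Assumption~\ref{ass3} below. Let $K$ be the smallest multiple of $nq$ with $K\ge16\Lambda/\gamma$. Fix a breadth-first spanning tree of $\cG$. The set $I_k$ of nodes that are active in iteration $k$ has size $\nu$, and depends on the mode.
\begin{itemize}
\item \emph{Relay mode} ($\nu=1$). The iterate travels along a depth-first tour of the tree. On its first visit to a node, that node performs the next $K/n$ iterations alone. The output is carried along once it has been computed, and is broadcast at the end.
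\item \emph{Joint mode} ($\nu=n$). All nodes are always active. In each iteration, the rounded estimates are summed up the tree and the total is sent back down.
\end{itemize}
The remaining parameters are
$$
\alpha=\frac1{2L},\qquad \eta=\epsilon\sqrt{\theta/d},\qquad t=\frac\eta L,\qquad b_0=\Big\lceil\frac{Adq^2}{\theta\nu}\Big\rceil,\qquad b=\Big\lceil\frac{dq}{\theta\nu}\Big\rceil .
$$
The map $Q$ rounds to a nearest point of $\eta\mathbb{Z}^d$.

\begin{algorithm}[t]
\caption{Zeroth-order variance reduction in relay or joint mode}
\label{algo}
\KwIn{$x^0=0$; an independent index $\hat k$, uniform on $\{0,\dots,K-1\}$.}
\For{$k=0,\dots,K-1$}{
\For{$i\in I_k$ in parallel}{
\eIf{$q$ divides $k$}{
$m_i^k=$ average of $\hat\nabla f_i(x^k;u,\xi)$ over $b_0$ fresh pairs $(u,\xi)$\;
}{
$m_i^k=m_i^{k-1}+{}$average of $\hat\nabla f_i(x^k;u,\xi)-\hat\nabla f_i(x^{k-1};u,\xi)$ over $b$ fresh pairs\;
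}
}
$g^k=\frac1\nu\sum_{i\in I_k}Q(m_i^k)$\;
$x^{k+1}=x^k-\alpha g^k$\;
}
\KwOut{$\hat x=x^{\hat k}$.}
\end{algorithm}

\subsection{Complexity Analysis}
We work under the following conditions. The last three are those of \cite{chen2023}.
\begin{assumption}
\label{ass1}
The graph $\cG$ is connected, $n\ge2$, and $f(0)-\inf f\le\Delta$.
\end{assumption}
\begin{assumption}
\label{ass2}
The functions $f_i$, and almost all sample functions $F_i(\cdot;\xi_i)$, are $L$-smooth.
\end{assumption}
\begin{assumption}
\label{ass3}
For all $i$ and $x$, we have $\E\nabla F_i(x;\xi_i)=\nabla f_i(x)$ and
$$\E\|\nabla F_i(x;\xi_i)-\nabla f_i(x)\|^2\le\sigma_0^2\|\nabla f_i(x)\|^2+\sigma_1^2 .$$
\end{assumption}
\begin{assumption}
\label{ass4}
The weak dissimilarity condition \eqref{eq_weak} holds.
\end{assumption}

Our main result is the following lower bound, proved in Appendix~\ref{appendix_b}.

\begin{theorem}
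\label{thm_lower}
There are absolute constants $c_0,C>0$ with the following property. Let $\cG$ be a connected graph of width $\omega$ on $n\ge2$ nodes. Let $N\ge1$ and $\delta\in(0,1)$. Suppose that $\kappa\ge1$ and
\begin{equation}
\label{eq_dim}
\Lambda\ge C,\qquad d\ge C\log\Lambda\cdot\log(nN\Lambda/\delta).
\end{equation}
Then there is a distribution over noiseless instances satisfying Assumptions~\ref{ass1}--\ref{ass4} such that, for every algorithm making at most $N$ queries, with probability at least $1-\delta$,
$$
\|\nabla f(\hat x)\|<\epsilon\quad\Longrightarrow\quad R\ge c_0\,\omega\,\frac{L\Delta}{\epsilon^2}\quad\text{and}\quad B\ge c_0\,\omega\, d\,\frac{L\Delta}{\epsilon^2}.
$$
\end{theorem}

\begin{remark}
Some limit on $N$ is necessary for the round bound. Gradient flow from $0$ meets an $(\epsilon/2)$-stationary point within distance $2\Delta/\epsilon$. With $\Lambda^{\cO(d)}$ exact queries, each node can tabulate its gradient on an $\epsilon/(4L)$-net of this ball, and $D$ rounds suffice to share the tables. Condition \eqref{eq_dim} allows $\log N$ to be as large as order $d/\log\Lambda$, so it is within a factor $\cO(\log^2\Lambda)$ of this limit when $n$ and $1/\delta$ are at most polynomial in $N$.
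\end{remark}

The next theorem, proved in Appendix~\ref{appendix_c}, gives the upper bounds on both sides of the threshold.

\begin{theorem}
\label{thm_upper}
Suppose that Assumptions~\ref{ass1}--\ref{ass4} hold and $n\tilde\sigma\epsilon\le L\Delta$. In each of the following cases, Algorithm~\ref{algo} returns $\hat x$ with $\E\|\nabla f(\hat x)\|^2\le\epsilon^2$.
\begin{enumerate}
\item[(i)] Relay mode, if $\kappa\le1-\gamma$. Each node makes $\cO\big(\frac{Ad\tilde\sigma L\Delta}{\gamma^3n\epsilon^3}\big)$ queries, $R\le3n$, and $\E B=\cO\big(nd\log(A\Lambda/\gamma)\big)$.
\item[(ii)] Joint mode with $\gamma=1$, for any $\kappa$. Each node makes $\cO\big(\frac{Ad\tilde\sigma L\Delta}{n\epsilon^3}+\Lambda\big)$ queries, $R=\cO(D\Lambda)$, and $\E B=\cO\big(nd\Lambda\log(A\Lambda)\big)$.
\end{enumerate}
\end{theorem}

\begin{remark}
Part (i) treats $\nabla f_i$ as a biased gradient of $f$, as in the analysis of biased SGD by Ajalloeian and Stich \cite{ajalloeian2020}. It has linear speedup in the sense of \cite{chen2023}: the load on each node falls by a factor $n$. It does not shorten the elapsed time, because the nodes work in turn.
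\end{remark}

Theorem~\ref{thm_lower} also applies to the mean-square criterion of Theorem~\ref{thm_upper} and of \cite{chen2023}.

\begin{corollary}
\label{cor}
Let $\gamma\in(0,1]$, and suppose that $\kappa\ge1+\gamma$ or $\sigma_2\ge1$. Assume \eqref{eq_dim} with $\delta=\gamma/4$ and with $2C$ in place of $C$. Suppose an algorithm makes at most $N$ queries and guarantees $\E\|\nabla f(\hat x)\|^2\le\epsilon^2$ under Assumptions~\ref{ass1}--\ref{ass4}. Then on some noiseless instance, with probability at least $\gamma/4$, it has $R\ge c_0\omega\Lambda/2$ and $B\ge c_0\omega d\Lambda/2$.
\end{corollary}

\begin{remark}
Take $\sigma_3=0$ and a ring, in the range of the two results above. For every fixed $\sigma_2<1$, the sampling complexity of DZOVR is attainable in $3n$ rounds. At $\sigma_2=1$, the optimal number of rounds is $\Theta(nL\Delta/\epsilon^2)$, and it keeps this order for every larger $\sigma_2$.
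\end{remark}

\begin{remark}
Patel et al.\ \cite{patel2022} also consider second-order similarity, where $f_i-f$ is $L'$-smooth with $L'\le2L$. Their heterogeneity term is then $\min\{\sigma_3^2,L'\Delta\}/\epsilon^2$. Theorem~\ref{thm_lower}, applied with $L'/2$ in place of $L$, raises it to order $L'\Delta/\epsilon^2$ as soon as $\sigma_3\ge\epsilon$, subject to the corresponding condition \eqref{eq_dim}.
\end{remark}

\section{Examples of Networks}
\label{sec3}
\noindent\textbf{Rings and paths.}
Cut a ring into three arcs of at most $(n+2)/3$ nodes, and extend each arc by $r-1$ nodes at both ends. The extended arcs have at most $n/2$ nodes if $r\le(n+8)/12$. Hence $\omega\ge\max\{1,\lfloor(n+8)/12\rfloor\}\ge n/15$. Deleting an edge cannot decrease distances, so the same holds for a path. On these networks, Theorem~\ref{thm_upper}(ii) matches Corollary~\ref{cor} up to a constant in rounds and a factor $\cO(\log(A\Lambda))$ in bits.

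\noindent\textbf{Grids and complete graphs.}
On a grid or torus with side length $m$, the same arcs in one coordinate give $\omega\ge m/15$. On the complete graph, $\omega=D=1$. The round bound is therefore also tight on complete graphs and on grids of fixed dimension. On any fixed connected network, the dependence of both bounds on $d$ and $\epsilon$ is tight up to the logarithm.

\noindent\textbf{Network independence.}
DZOVR reaches the network-independent rate $\epsilon^2=\cO((d/(nK))^{2/3})$ once the number of iterations $K$ is large. Consider any method that uses $\cO(1)$ rounds per iteration, with $L,\Delta$ fixed and the other parameters in the range of Corollary~\ref{cor}. The corollary gives $K\gtrsim\omega/\epsilon^2$. Hence this rate can hold only when $K\gtrsim\omega^3n^2/d^2$, which is $n^5/d^2$ on a ring. This remains true when $\sigma_2=1$ and $\sigma_3=0$.

\section{Conclusion}
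\label{sec4}
For algorithms that obey the query limit \eqref{eq_dim}, the value of weak dissimilarity for communication changes abruptly at $\sigma_2^2+\sigma_3^2/\epsilon^2=1$. Below this value, one tour of the network is enough. Above it, a ring needs $\Theta(n\epsilon^{-2})$ rounds and $\widetilde\Theta(nd\epsilon^{-2})$ bits. For small $\epsilon$, both upper bounds keep the sampling complexity of DZOVR. We have not addressed the optimality of that sampling complexity. Our results also leave open the logarithmic gap in bits, the exact dependence on general networks, and the number of rounds needed for a speedup in elapsed time below the threshold.

\appendix

\section{Useful Lemmas}
Lemmas~\ref{lem_blocks}--\ref{lem_guess} concern the instance of Section~\ref{sec_instance}. The first five hold for every choice of the vectors $v_s$ and of $c\in[0,2]^{T-1}$. Lemma~\ref{lem_est} concerns Algorithm~\ref{algo}.

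\begin{lemma}
\label{lem_blocks}
Let $s$ be a link of level $j$, and write $y=y_j$.
\begin{itemize}
\item[1.] The function $z_s$ is concave, with $z_s\le\|y\|/2$, $\frac12\le\|\nabla z_s\|\le\frac32$ and $\|\nabla^2z_s\|\le\frac12(1+\|y\|^2)^{-1/2}$.
\item[2.] The functions $\psi_s$ and $P$ are $1$-smooth, with $-24\le\psi_s\le0$, $\|\nabla\psi_s\|\le1$ and $\|\nabla P\|\le2$. Wherever $\psi_s\ne0$, we have $\chi_j^-(z_s)=1$.
\item[3.] Each of the two functions $g=\chi_j^\pm(z_s)$ satisfies $\|\nabla g\|^2\le g(1-g)/24^2$ and $\|\nabla g\|=\cO(r_j^{-1})$. Almost everywhere, $\|\nabla^2g\|=\cO(r_j^{-2})$.
\item[4.] If $z_s(x)<1$, then $\big\|\nabla_y\big(P(y)+\psi_s-H_j(z_s)\big)\big\|\ge1$ at $x$.
\end{itemize}
\end{lemma}

\begin{proof}
Part 1 follows from the definition and from $\nabla_yz_s=v_s-\frac12y/\sqrt{1+\|y\|^2}$.

The functions in part 2 are radial about their centers, and their radial derivatives are $1$-Lipschitz and vanish at $0$. This gives smoothness, and the bounds are read off from the integrands. If $\psi_s\neq0$, then $\|y\|<31$, so $z_s<16<r_j$.

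For part 3, the identity $(\chi')^2=\pi^2\chi(1-\chi)$ gives $\|\nabla g\|^2\le(3\pi/(2r_j))^2g(1-g)$, and $r_j\ge36\pi$. The function $g$ is constant on $\{z_s\le r_j\}$. Elsewhere $\|y\|\ge2r_j$, so $\|\nabla^2z_s\|\le1/(4r_j)$. The chain rule gives the Hessian bound.

For part 4, regard $z_s$ as a function of $y$ and put $w=6v_s$. Since $z_s(w)=6-\sqrt{37}/2>5/2$ and $z_s$ is $\frac32$-Lipschitz, we have $\|y-w\|>1$. Let $e=(y-w)/\|y-w\|$. We take the inner product of each of the three gradients with $e$.
\begin{itemize}
\item By concavity, $\langle\nabla z_s(y),w-y\rangle\ge z_s(w)-z_s(y)>0$. Hence $\langle-H_j'(z_s)\nabla z_s,e\rangle\ge0$.
\item We have $\langle\nabla\psi_s,e\rangle\ge0$, and this inner product equals $1$ if $\|y-w\|\le24$.
\item If $\|y\|\le6$, then $\nabla P=0$. Otherwise $\langle\nabla P,e\rangle\ge\|\nabla P\|\frac{\|y\|-6}{\|y\|+6}\ge0$. If $\|y-w\|\ge24$, then $\|y\|\ge18$ and $\|\nabla P\|=2$, so the inner product is at least $1$.
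\end{itemize}
In every case the sum is at least $1$.
\end{proof}

\begin{lemma}
\label{lem_smooth}
There are absolute constants $C_1,C_2\ge1$ such that $\Psi^c$ is $C_1$-smooth and $\Psi^c(0)-\inf\Psi^c\le C_2T$. Moreover, $-\Gamma_j\le\Phi_I^c\le0$ for every $I$ of height $j$.
\end{lemma}

\begin{proof}
The range of $\Phi^c_I$ follows from \eqref{eq_rec} by induction. Also $2^{-j}\Gamma_j=48+32\sum_{1\le i\le j}2^{-i}r_i=\cO(1)$. Since $P\ge0=P(0)$, the gap is at most $\Gamma_h=\cO(T)$.

Let $I$ have height $j\ge1$ and be split by $s$. On each of the regions $z_s<2r_j$ and $z_s>2r_j$, only one weight in \eqref{eq_rec} is present. There we can write
$$
\Phi_I^c=-H_j(z_s)-\Gamma_{j-1}+g\,\varphi,
$$
where $g=\chi_j^\pm(z_s)$, the function $\varphi$ differs from $\Phi^c_{I^\pm}$ by a constant, and $|\varphi|\le\Gamma_{j-1}$. Let $G_j$ be the supremum of $\|\nabla\Phi_I^c\|$ over $x$ and over intervals of height $j$. Then $G_0\le2$ and $G_j\le G_{j-1}+12+\cO(\Gamma_{j-1}/r_j)$. Hence $G_j=\cO(2^{j/3})$.

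Each $\Phi^c_I$ has a locally Lipschitz gradient, so it is enough to bound its Hessian almost everywhere. The Hessian of $H_j(z_s)$ acts only on block $j$, and its norm is at most $8\cdot\frac94+8\cdot\frac12=22$. By the product rule and Lemma~\ref{lem_blocks},
$$
\|\nabla^2(g\varphi)-g\nabla^2\varphi\|\le2\|\nabla g\|G_{j-1}+\Gamma_{j-1}\|\nabla^2g\|=\cO(2^{-j/3}).
$$
Since $0\le g\le1$, induction gives, for every vector $w=(w_1,\dots,w_h)$,
$$
|w^\top\nabla^2\Phi_I^c\,w|\le22\sum_{i\le j}\|w_i\|^2+\Big(2+\sum_{i\le j}\cO(2^{-i/3})\Big)\|w\|^2=\cO(\|w\|^2).
$$
The separable term $\sum_jP(y_j)$ is $1$-smooth, which completes the proof.
\end{proof}

For a leaf $s\in\{1,\dots,T\}$, let $\lambda_s(x)$ be the product of the $h$ weights $\chi^\pm$ on the path from the root to $\{s\}$. It has one factor for each block. Unrolling \eqref{eq_rec} gives
\begin{equation}
\label{eq_affine}
\Psi^c=\Psi^0+\sum_{s=1}^{T-1}c_s\lambda_s\psi_s .
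\end{equation}
Let $\mathcal T=\{x:\lambda_T(x)=1\}$. Since $\lambda_T$ contains the factor $\chi_1^+(z_{T-1})$, every point of $\mathcal T$ hits link $T-1$.

\begin{lemma}
\label{lem_grad}
If $x\notin\mathcal T$, then $\|\nabla\Psi^{\mathbf 1}(x)\|\ge1$.
\end{lemma}

\begin{proof}
We omit the superscript $\mathbf 1$. Walk down the tree from the root. At an interval $I$ split by a link $s$ of level $j$, move to $I^-$ if $z_s(x)<1$, move to $I^+$ if $z_s(x)>3r_j$, and stop otherwise. After a move to $I'$, equation \eqref{eq_rec} gives $\Phi_I=\Phi_{I'}-H_j(z_s)+\text{const}$ near $x$. Thus, if the walk reaches $I$, then near $x$,
\begin{equation}
\label{eq_walk}
\Psi=\Phi_I+\sum_{j=1}^hP(y_j)-\sum_{s'}H_{j(s')}(z_{s'})+\text{const},
\end{equation}
where $s'$ runs over the links that split the strict ancestors of $I$.

Suppose first that the walk stops at an interval $I$ of height $j\ge1$, split by $s$. Then $1\le z_s(x)\le3r_j$. The links $s'$ in \eqref{eq_walk} have levels above $j$. The only link of level $j$ in $I$ is $s$. So $\Phi_{I^+}$ does not depend on $y_j$, and $\Phi_{I^-}$ depends on $y_j$ only through $\psi_s$. Therefore, for some $\beta\in[0,1]$,
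$$
\nabla_{y_j}\Psi=-\mu\nabla_{y_j} z_s+\nabla P(y_j)+\beta\nabla_{y_j}\psi_s,\qquad
\mu=H_j'-(\chi_j^-)'\,(\Phi_{I^-}+\Gamma_{j-1})-(\chi_j^+)'\,\Phi_{I^+}.
$$
Here $H_j'=8$ and $(\chi_j^-)'\le0\le(\chi_j^+)'$. Lemma~\ref{lem_smooth} then gives $\mu\ge8$. The norm of the gradient is at least $8\cdot\frac12-2-1=1$.

Otherwise the walk reaches a leaf $\{s\}$, and $s<T$ because $x\notin\mathcal T$. The ancestor of this leaf of height $j=j(s)$ is split by $s$, and the walk moved left there. So $z_s(x)<1$. The terms of \eqref{eq_walk} that depend on $y_j$ are exactly $P(y_j)+\psi_s-H_j(z_s)$. Part 4 of Lemma~\ref{lem_blocks} applies.
\end{proof}

\begin{lemma}
\label{lem_dissim}
We have $\|\nabla\Psi^c-\nabla\Psi^{\mathbf 1}\|\le1$ everywhere, and $\nabla\Psi^c=\nabla\Psi^{\mathbf 1}$ on $\mathcal T$.
\end{lemma}

\begin{proof}
We first show that $\|\nabla(\lambda_s\psi_s)\|\le1$. The factor of $\lambda_s$ in block $j(s)$ is $\chi^-_{j(s)}(z_s)$. It equals $1$ wherever $\psi_s\ne0$, so it can be omitted from the product $\lambda_s\psi_s$. Start from $\psi_s$ and multiply by the other factors one at a time. Suppose $|\varphi|\le24$ and $\|\nabla\varphi\|\le1$, and let $g$ be a factor in a block on which $\varphi$ does not depend. Then $\nabla g\perp\nabla\varphi$, and part 3 of Lemma~\ref{lem_blocks} gives
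$$
\|\nabla(g\varphi)\|^2=g^2\|\nabla\varphi\|^2+\varphi^2\|\nabla g\|^2\le g^2+g(1-g)\le1 .
$$
Also $|g\varphi|\le24$, so the claim follows by induction.

The paths to two different leaves separate at some interval, and $\chi_j^-\chi_j^+\equiv0$. Hence at most one $\lambda_s(x)$ is nonzero. If $\lambda_s(x)=0$, then $\nabla\lambda_s(x)=0$ as well, since $\lambda_s\ge0$ is differentiable. By \eqref{eq_affine},
$$
\nabla\Psi^c-\nabla\Psi^{\mathbf 1}=\sum_{s<T}(c_s-1)\nabla(\lambda_s\psi_s).
$$
At most one term is nonzero at any point, and none on $\mathcal T$. It remains to note that $|c_s-1|\le1$.
\end{proof}

We say that $x$ \emph{exposes} link $s$ for the coefficients $c$ if $c_s\ne0$ and either $s=1$ or $x$ hits $s-1$.

\begin{lemma}
\label{lem_local}
The value and gradient of $\Psi^c$ at $x$ are determined by $c$, $x$, the set of links that $x$ hits, and the vectors $v_s$ of the links that $x$ hits or exposes.
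\end{lemma}

\begin{proof}
The vector $v_s$ enters only through $z_s$ and $\psi_s$. If $x$ does not hit $s$, then $H_j(z_s)=0$, $\chi_j^-(z_s)=1$ and $\chi_j^+(z_s)=0$ near $x$, where $j=j(s)$. For $s\ge2$, the leaf $s$ lies in the right half of the interval split by $s-1$. So $\lambda_s$ contains the factor $\chi^+_{j(s-1)}(z_{s-1})$. Hence the term $c_s\lambda_s\psi_s$ in \eqref{eq_affine} vanishes near $x$ unless $x$ exposes $s$.
\end{proof}

We compare algorithms with the following game. A deterministic \emph{player} makes at most $2N$ adaptive \emph{probes} $x\in\R^d$. After each probe it is told which links are hit, and their vectors become \emph{known}. Between probes it may \emph{request} any vectors, which also become known. A link is \emph{guessed} if a probe hits it while its vector is still unknown.

\begin{lemma}
\label{lem_guess}
Let $\mathcal S$ be a set of links whose blocks have dimension at least $d'$. For every $k\ge1$, a player guesses at least $k$ links of $\mathcal S$ with probability at most $(4NTe^{-d'/8})^k$.
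\end{lemma}

\begin{proof}
Put $p=e^{-d'/8}$. We may assume $4NTp\le1$. If $x$ hits $s$, then $y=y_{j(s)}$ is nonzero and $\langle v_s,y/\|y\|\rangle\ge\frac12$. For a unit vector $e$, the cap $\{v\in\mathbb S_{m-1}:\langle v,e\rangle\ge\frac12\}$ has measure at most $e^{-m/8}$ \cite[Lemma 2.2]{ball1997}. So a fixed point hits a fixed link of $\mathcal S$ with probability at most $p$.

Condition on the history before a probe. The only information on an unknown vector is that all earlier probes missed its link. These constraints involve one vector at a time. Hence the unknown vectors are independent, and each is uniform on the set that the constraints allow. For a link of $\mathcal S$, this set has measure at least $1-2Np\ge\frac12$. The next probe therefore hits each unknown link of $\mathcal S$ with conditional probability at most $2p$, independently across links.

Fix $k$ distinct links of $\mathcal S$ and a probe number for each. By successive conditioning, all of them are guessed at the prescribed probes with probability at most $(2p)^k$. There are at most $(2NT)^k$ such choices.
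\end{proof}

For the last lemma, let $f_{i,t}(x)$ be the average of $f_i$ over the ball of radius $t$ around $x$. Under Assumption~\ref{ass2}, the following facts are standard (\cite{tang2020}; see also \cite[Lemma 1]{chen2023}):
\begin{equation}
\label{eq_zo}
\E\hat\nabla f_i(x;u,\xi)=\nabla f_{i,t}(x),\qquad\|\nabla f_{i,t}(x)-\nabla f_i(x)\|\le Lt .
\end{equation}
An \emph{epoch} is a block of $q$ iterations that starts at a multiple of $q$. The active set is constant on each epoch. Let $S_k$ be the sum of $\|g^l\|^2$ over the iterations $l$ in the epoch of $k$.

\begin{lemma}
\label{lem_est}
Suppose that Assumptions~\ref{ass2}--\ref{ass4} hold. For $i\in I_k$, let $e_i^k=m_i^k-\nabla f_{i,t}(x^k)$. Then
$$
\E\|e_i^k\|^2\le\nu V_k,\qquad\E\Big\|\frac1\nu\sum_{i\in I_k}e_i^k\Big\|^2\le V_k,\qquad\text{where } V_k=\theta\Big(4\,\E\|\nabla f(x^k)\|^2+\frac2q\E S_k+4\epsilon^2\Big).
$$
\end{lemma}

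\begin{proof}
Assumptions~\ref{ass3} and~\ref{ass4} give
\begin{equation}
\label{eq_second}
\E\|\nabla F_i(x;\xi)\|^2\le(1+\sigma_0^2)\|\nabla f_i(x)\|^2+\sigma_1^2\le A\big(\|\nabla f(x)\|^2+q^2\epsilon^2\big).
\end{equation}
By smoothness, $\hat\nabla f_i(x;u,\xi)$ is within $dLt/2$ of $d\langle\nabla F_i(x;\xi),u\rangle u$. Moreover, $\E\|d\langle w,u\rangle u\|^2=d\|w\|^2$ for every $w$, and $d^2L^2t^2\le d\epsilon^2$. Hence
\begin{align*}
\E\|\hat\nabla f_i(x;u,\xi)\|^2&\le2dA\big(\|\nabla f(x)\|^2+q^2\epsilon^2\big)+\tfrac12d\epsilon^2,\\
\E\|\hat\nabla f_i(x;u,\xi)-\hat\nabla f_i(x';u,\xi)\|^2&\le3dL^2\|x-x'\|^2+\tfrac32d\epsilon^2 .
\end{align*}
In particular, all iterates and estimates have finite second moments, by induction on $k$.

Let $k_0$ be the first iteration of the epoch of $k$. By \eqref{eq_zo}, $e_i^k$ is a sum of martingale differences, one for each iteration from $k_0$ to $k$. Since $L\alpha=\frac12$,
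\begin{align*}
\E\|e_i^k\|^2&\le\frac{2dA\big(\E\|\nabla f(x^{k_0})\|^2+q^2\epsilon^2\big)+\frac12d\epsilon^2}{b_0}+\frac{\frac34d\,\E S_k+\frac32dq\epsilon^2}{b}\\
&\le\nu\theta\Big(\frac2{q^2}\E\|\nabla f(x^{k_0})\|^2+\frac3{4q}\E S_k+4\epsilon^2\Big).
\end{align*}
Smoothness and the Cauchy--Schwarz inequality give $\|\nabla f(x^{k_0})\|^2\le2\|\nabla f(x^k)\|^2+\frac q2S_k$. This proves the first bound. In each iteration, the martingale differences of distinct nodes are conditionally independent. So $\E\langle e_i^k,e_{i'}^k\rangle=0$ for $i\ne i'$, which proves the second bound.
\end{proof}

\section{Proof of Theorem \ref{thm_lower}}
\label{appendix_b}
\noindent\textbf{The instance.}
Let $T=2^h$ be the largest power of two with $C_1C_2T\le\Lambda$. If $C$ is large, then $T\ge16$ and all blocks have positive dimension. With the coefficients \eqref{eq_coef}, set
$$
F_i(x;\xi_i)=f_i(x)=\frac{C_1\epsilon^2}{L}\,\Psi^{c(i)}\Big(\frac{Lx}{C_1\epsilon}\Big).
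$$
By \eqref{eq_affine}, $f$ is the same rescaling of $\Psi^{\mathbf 1}$. From now on we identify $x$ with $Lx/(C_1\epsilon)$, so that gradients are simply multiplied by $\epsilon$.

Assumptions~\ref{ass1} and~\ref{ass2} follow from Lemma~\ref{lem_smooth}, and Assumption~\ref{ass3} is trivial. On $\mathcal T$ we have $\nabla f_i=\nabla f$. Outside $\mathcal T$, Lemmas~\ref{lem_grad} and~\ref{lem_dissim} and the hypothesis $\kappa\ge1$ give
$$
\|\nabla f_i-\nabla f\|^2\le\epsilon^2\le\sigma_2^2\epsilon^2+\sigma_3^2\le\sigma_2^2\|\nabla f\|^2+\sigma_3^2 .
$$
So Assumption~\ref{ass4} holds. By Lemma~\ref{lem_grad}, an output with $\|\nabla f(\hat x)\|<\epsilon$ lies in $\mathcal T$, and hence hits link $T-1$.

It suffices to treat deterministic algorithms, since we may condition on their random bits. Order the queries of a run by phase, then by node, and then by time at that node. A player \emph{serves} a query of node $i$ at $x$ by probing $x$ and then requesting the vectors of the links that $x$ exposes for $c(i)$. By Lemma~\ref{lem_local}, it can then compute the answer. Define
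$$
p_0=e^{-\lfloor d/(2h)\rfloor/8},\qquad J=\frac T4-2\ge\frac T8,\qquad U_{l,r}=\{i:\dist(i,\cV\setminus A_l)\ge r\}
$$
for $l\in\{1,2,3\}$ and $1\le r\le\omega$. Then $A_l=U_{l,1}\supseteq\dots\supseteq U_{l,\omega}$, and the three sets $U_{l,\omega}$ cover $\cV$.

\noindent\textbf{Step 1: links are hit in order.}
Consider the player that simulates the whole network, serves every query, and finally probes $\hat x$. Let $E_1$ be the event that it guesses no link. By Lemma~\ref{lem_guess}, $E_1$ fails with probability at most $4NTp_0$.

On $E_1$, a link $s\ge2$ can be hit only after a strictly earlier query has exposed it, and that query hits $s-1$. So links are first hit in strictly increasing order. If in addition $\|\nabla f(\hat x)\|<\epsilon$, then each of the links $1,\dots,T-2$ is hit by an actual query. These include $4a,\dots,4a+3$ for $a=1,\dots,J$.

\noindent\textbf{Step 2: rounds.}
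Let $\tau_s$ be the phase in which link $s$ is first hit. For $a\in\{1,\dots,J\}$ and $l\in\{1,2,3\}$, define a player $(a,l)$ as follows. It simulates the whole network until the first probe that hits $4a$. From that moment on, including the requests that follow this probe, it serves only nodes of $A_l$. It completes phase $\tau_{4a}$ for the nodes of $U_{l,1}$. For $r=1,\dots,\omega-1$, it then simulates phase $\tau_{4a}+r$ for the nodes of $U_{l,r+1}$. It can compute all the messages it needs, because every neighbor of a node of $U_{l,r+1}$ lies in $U_{l,r}$. It stops after at most $N$ probes.

Let $E_2$ be the event that none of these $3J$ players guesses a link. It fails with probability at most $3NT^2p_0$.

Suppose that $E_1$ and $E_2$ hold and $\|\nabla f(\hat x)\|<\epsilon$. We claim that $\tau_{4a+3}\ge\tau_{4a}+\omega$ for every $a$. Suppose not. The node that first hits $4a+3$ lies in $U_{l,\omega}$ for some $l$, so its query is a probe of player $(a,l)$. Let $s$ be the smallest link in $\{4a+l,\dots,4a+3\}$ that is hit by a probe of this player.

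The player never requests $v_s$. Before the first hit of $4a$, no link $\ge4a$ has been hit, by Step 1, so $s$ is not exposed. From then on, only nodes of $A_l$ are served. If $s=4a+l$, these nodes have $c_s(i)=0$. If $s>4a+l$, no probe hits $s-1$, by the minimality of $s$. Hence $s$ is guessed, which contradicts $E_2$.

The claim follows. Since $\tau_s$ is nondecreasing in $s$, we conclude that
\begin{equation}
\label{eq_rounds}
R\ge\sum_{a=1}^J(\tau_{4a+3}-\tau_{4a})\ge\omega J .
\end{equation}

\noindent\textbf{Step 3: bits.}
Call a link \emph{large} if it is not divisible by $4$. Large links have level $1$ or $2$, so their blocks have dimension at least $\lfloor d/4\rfloor$. Say that a set $U\subseteq\cV$ \emph{imports} $s$ if some query made in $U$ hits $s$, and no query made in $U$ before the first such hit exposes $s$. Let $X(U)$ be the number of large links that $U$ imports. Let $B(U)$ be the number of bits sent from $\cV\setminus U$ into $U$. We first show that each import costs $\Omega(d)$ incoming bits.

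Fix $U$ and a binary string. Consider the player that simulates only the nodes of $U$, serves their queries, and reads the messages entering $U$ from the string, in a fixed order. It stops if it needs a bit beyond the end of the string, or after $N$ probes. Messages are self-delimiting, so this player is well defined. If the string is the concatenation of the true incoming messages, then the player reproduces the run of $U$, and it guesses every link that $U$ imports.

For large $C$, condition \eqref{eq_dim} gives $4NTe^{-\lfloor d/4\rfloor/8}\le2^{-d/32}$. There are fewer than $2^{kd/64+1}$ strings of length at most $kd/64$. By Lemma~\ref{lem_guess} and a union bound over these strings,
$$
\mathbb P\big(X(U)\ge k,\ B(U)\le kd/64\big)\le2^{kd/64+1}\cdot2^{-kd/32}=2\cdot2^{-kd/64}.
$$
Sum over $k\ge1$ and over the $3\omega\le3n$ pairs $(l,r)$. The event
$$
E_3=\big\{B(U_{l,r})\ge X(U_{l,r})\,d/64\ \text{ for all }l,r\big\}
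$$
therefore fails with probability at most $12n\,2^{-d/64}$.

Next we count imports. Suppose that $U\subseteq A_l$ and that a query made in $U$ hits $4a+3$. Let $s$ be the smallest link in $\{4a+l,\dots,4a+3\}$ hit by a query made in $U$. No query made in $U$ exposes $s$: either $s=4a+l$ and $c_s(i)=0$ on $U$, or no such query hits $s-1$. So $U$ imports one of the large links $4a+1,4a+2,4a+3$.

Now suppose that $E_1$ and $E_3$ hold and $\|\nabla f(\hat x)\|<\epsilon$. For each $a\le J$, some node hits $4a+3$, and this node belongs to $U_{l,r}$ for at least $\omega$ pairs $(l,r)$. Hence $\sum_{l,r}X(U_{l,r})\ge\omega J$. On the other hand, $\dist(\cdot,\cV\setminus A_l)$ changes by at most one along an edge. So a message enters at most one of the sets $U_{l,r}$ for each $l$. Therefore
\begin{equation}
\label{eq_bits}
3B\ge\sum_{l,r}B(U_{l,r})\ge\frac{\omega Jd}{64}.
\end{equation}

\noindent\textbf{Conclusion.}
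The three events fail with total probability at most $4NTp_0+3NT^2p_0+12n\,2^{-d/64}$. Since $T\le\Lambda$ and $h\le\log_2\Lambda$, this is at most $\delta$ when $C$ in \eqref{eq_dim} is large enough. Finally, $J\ge T/8\ge\Lambda/(16C_1C_2)$. So \eqref{eq_rounds} and \eqref{eq_bits} prove the theorem. \qed

\begin{proof}[Proof of Corollary \ref{cor}]
Put $\epsilon'=\epsilon\sqrt{1+\gamma}$. Either hypothesis gives $\sigma_2^2+\sigma_3^2/\epsilon'^2\ge1$, and $L\Delta/\epsilon'^2\in[\Lambda/2,\Lambda]$. So Theorem~\ref{thm_lower} applies with accuracy $\epsilon'$ and $\delta=\gamma/4$. By Markov's inequality, $\|\nabla f(\hat x)\|<\epsilon'$ with probability at least $1-1/(1+\gamma)\ge\gamma/2$. Both lower bounds therefore hold with probability at least $\gamma/4$ on the random instance, and hence on some fixed instance.
\end{proof}

\section{Proof of Theorem \ref{thm_upper}}
\label{appendix_c}
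\noindent\textbf{Accuracy.}
Let $f_{I_k}=\frac1\nu\sum_{i\in I_k}f_i$. In both modes,
$$
\|\nabla f_{I_k}-\nabla f\|^2\le a_1\|\nabla f\|^2+a_2\epsilon^2\qquad\text{with }a_1+a_2\le1-\gamma .
$$
In relay mode we take $a_1=\sigma_2^2$ and $a_2=\sigma_3^2/\epsilon^2$. In joint mode we take $a_1=a_2=0$. Let $X$, $Y$ and $Z$ be the averages over $k=0,\dots,K-1$ of $\E\|\nabla f(x^k)\|^2$, $\E\|g^k\|^2$ and $\E\|g^k-\nabla f_{I_k}(x^k)\|^2$, respectively.

The error $g^k-\nabla f_{I_k}(x^k)$ is the sum of the rounding error, the smoothing bias and $\frac1\nu\sum_{i\in I_k}e_i^k$. The first two have squared norm at most $\theta\epsilon^2$ each. The average of $\E S_k$ is $qY$. So Lemma~\ref{lem_est} gives
\begin{equation}
\label{eq_Z}
Z\le3\theta\big(4X+2Y+6\epsilon^2\big).
\end{equation}
Since $f$ is $L$-smooth and $\alpha=1/(2L)$,
$$
f(x^{k+1})\le f(x^k)-\frac\alpha2\|\nabla f(x^k)\|^2-\frac\alpha4\|g^k\|^2+\frac\alpha2\|g^k-\nabla f(x^k)\|^2 .
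$$
Sum over $k$, and split the last term using $\|w+w'\|^2\le(1+\frac\gamma2)\|w\|^2+\frac3\gamma\|w'\|^2$. This yields
$$
X+\frac Y2\le\frac{4L\Delta}K+\Big(1+\frac\gamma2\Big)(a_1X+a_2\epsilon^2)+\frac3\gamma Z .
$$
Substituting \eqref{eq_Z}, $\theta=\gamma^2/360$ and $4L\Delta/K\le\gamma\epsilon^2/4$, we obtain
$$
X+0.45\,Y\le a_1'X+a_2'\epsilon^2,\qquad a_1'=\Big(1+\frac\gamma2\Big)a_1+0.1\gamma,\quad a_2'=\Big(1+\frac\gamma2\Big)a_2+0.4\gamma .
$$
Here $a_2'>0$ and $a_1'+a_2'\le(1+\frac\gamma2)(1-\gamma)+\frac\gamma2\le1$. Thus $a_2'X+0.45\,Y\le a_2'\epsilon^2$. It follows that
$$
\E\|\nabla f(\hat x)\|^2=X\le\epsilon^2\qquad\text{and}\qquad Y\le3\epsilon^2 .
$$

\noindent\textbf{Queries and rounds.}
We have $q\le2\tilde\sigma/\epsilon$, so the hypothesis $n\tilde\sigma\epsilon\le L\Delta$ gives $nq\le2\Lambda$ and $K\le18\Lambda/\gamma$. In one epoch, an active node makes
$$
2b_0+4b(q-1)=\cO\Big(\frac{Adq^2}{\gamma^2\nu}+q\Big)
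$$
queries. A node is active in $K/(nq)$ epochs in relay mode, and in $K/q$ epochs in joint mode. This gives the stated query bounds. The tour and the final broadcast take at most $2(n-1)+D\le3n$ rounds. Joint mode takes at most $2D$ rounds per iteration.

\noindent\textbf{Bits.}
An integer $m$ has a prefix-free code of length $\cO(\log(2+|m|))$. By concavity, a vector $w\in\mathbb Z^d$ then has one of length $\cO\big(d\log(2+\|w\|/\sqrt d)\big)$. The schedule of transmissions is fixed in advance, so all messages are self-delimiting. The index $\hat k$ adds $\cO(\log K)$ bits per tree edge.

In relay mode, $\cO(n)$ iterates are transmitted in total. Each has the form $\alpha\eta w$ with $w\in\mathbb Z^d$ and $\|w\|\le\sum_k\|g^k\|/\eta$. Hence
$$
\frac{\E\|w\|}{\sqrt d}\le\frac{K\sqrt Y}{\sqrt\theta\,\epsilon}=\cO(K/\gamma).
$$
Jensen's inequality gives $\E B=\cO(nd\log(\Lambda/\gamma))$.

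In joint mode, iteration $k$ transmits $2(n-1)$ integer vectors, each of norm at most $M_k=\sum_i\|Q(m_i^k)\|/\eta$. By Lemma~\ref{lem_est}, \eqref{eq_zo}, \eqref{eq_second} and the bounds on $X$ and $Y$, the average of $\E\|Q(m_i^k)\|^2$ over $k$ is $\cO((n+Aq^2)\epsilon^2)$ for every $i$. So the average of $\E M_k/\sqrt d$ is $\cO(n\sqrt{n+Aq^2})=\cO(\sqrt A\,\Lambda^{3/2})$. Jensen's inequality gives $\E B=\cO(ndK\log(A\Lambda))$, and $K\le18\Lambda$ completes the proof. \qed

\end{document}
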